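# A Quadratic Law for Linear Filtering in One Layer of Neurons with Unreliable Synapses

Claude

*Autonomous unpublished manuscript*

**We determine how many neurons with unreliable synapses one feedforward layer needs in order to filter a time series in space-rate coding. The neurons are threshold units without refractory effects or axonal delays, the input spikes are Poisson, and the output is a weighted sum of the current firing activities. Every filter with lags up to $T$ and $\ell_1$ norm at most 1 can be computed with error $\delta$ by $O(T^2\delta^{-2}\log^2(1/\delta))$ neurons if $T\ge\log(1/\delta)$. One fixed postsynaptic potential that peaks within half a time step suffices, because the filter is stored in the distribution of synaptic amplitudes. Conversely, for $\delta\le 1/8$ a delay by $T$ steps requires $\Omega(T^2/\delta^2)$ neurons, whatever the time constants, amplitude distributions, and thresholds. This lower bound assumes that release probabilities are bounded away from 1 and that a neuron receives at most $2^{T/12}/T$ releases per step on average.**

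## 1 Introduction

A pool of neurons can represent an analog value by the fraction of its members that fire in a short window. Maass and Natschläger (2000) showed that synaptic failures give such a pool a graded response, and that the pool can act as a filter. In their linearized gaussian description, its impulse response is a weighted sum of postsynaptic potentials (PSPs). Sums of exponentials are dense, so every linear filter can be approximated on a finite horizon. They gave no bound on the resources required. They also noted a weak point: the argument uses many different PSP time courses, whereas real PSPs are rather uniform. This article asks what a filter of length $T$ costs in their model.

Later work on sums of exponentials suggests a pessimistic answer. A delay by $T$ steps needs on the order of $T$ modes (François, Orvieto, & Bach, 2025). If the modes are real, their number or their weights must be exponential in $T$ (Ran-Milo et al., 2024). These results concern linear systems. They do not constrain a layer of threshold neurons, each of which may have thousands of time constants and strongly nongaussian input. Memory bounds are also known for networks that store their input by passing it from neuron to neuron (Ganguli, Huh, & Sompolinsky, 2008; Toyoizumi, 2012). In the layer studied here, the input is stored only in decaying PSPs.

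It is known that the distribution of synaptic amplitudes affects the frequency response of a population (Richardson & Swarbrick, 2010; Richardson, 2018). We show that it can be used to prescribe the entire impulse response, and that the resulting cost is optimal in $T$. Table 1 summarizes the results.

**Table 1:** Cost of a Delay by $T$ Steps at Fixed Accuracy.

| Mechanism | PSP shapes | Cost |
|---|---|---|
| Gaussian scheme with gain $\Gamma$ and any linear feedback | Many | $R\ge c_\kappa\Gamma^2\kappa^{2T}$ for each $\kappa<4$ (theorem 1) |
| Sparse releases with prescribed amplitudes | One, with an early peak | $N=O(T^2)$, $R=O(1/T)$ (theorem 2) |
| Any layer with release probabilities $\le 1/2$ and $R\le 2^{T/12}/T$ | Many | $N=\Omega(T^2)$ (theorem 3) |

Note: $N$ is the number of neurons, and $R$ bounds the mean number of releases per neuron and step.

In section 2 we define the model and show that the gaussian scheme is exponentially expensive even with feedback. Section 3 gives the construction. Section 4 proves the lower bound, which uses no gaussian approximation. It also shows that the exponent 2 is a consequence of unreliability: with reliable synapses and slowly firing input neurons, $O(T)$ neurons suffice for a delay.

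## 2 A Model for Filtering in a Space-Rate Code

**2.1 Definition of the Computational Model.** The unit of time is the length of the coding window. We observe the network at the end of window $t$. We write $x_k=x(t-k)\in[0,1]$ for the input $k$ windows earlier, with $x_k=0$ for $k>t$. For a real age $s\ge0$ we put $x_s=x_{\lfloor s\rfloor}$.

The input neurons $u$ form a finite set and fire as independent Poisson processes with rates $f_ux_s$. Maass and Natschläger (2000) take $f_u=1$ and allow at most one spike per neuron and window. We use the Poisson version throughout.

A *layer* consists of $N$ neurons $v$. A spike of $u$ causes a release onto $v$ with probability $r_{vu}$. A release of age $s$ contributes $a\,\varepsilon_{vu}(s)$ to the potential $h_v$. The real amplitude $a$ is drawn from an arbitrary distribution that may depend on $u$ and $v$. Releases and amplitudes are independent across spikes and synapses. Each *shape* $\varepsilon_{vu}$ has one of the forms

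$$e^{-\alpha s}-e^{-(\alpha+\gamma)s},\qquad s\,e^{-\alpha s},\qquad e^{-\alpha s}\qquad(\alpha,\gamma>0).$$

The first is the usual difference of exponentials, and the other two are its limits. We call $\tau=1/\alpha$ the decay time and write $s_p$ for the time of the peak.

The output of neuron $v$ is $z_v=1$ if $h_v\ge\theta_v$, and $z_v=0$ otherwise. As in section 3.1 of Maass and Natschläger (2000), refractory effects are ignored. The thresholds may be random, with any joint distribution that is independent of the input spikes and the synapses. This covers arbitrary background input. We put

$$\bar r=\max_{u,v}r_{vu},\qquad R=\max_v\sum_u f_ur_{vu}.$$

The output of the layer is $Y=c_0+\sum_v c_vz_v$, with arbitrary real weights. This includes every weighted sum of pool activities. We say that the layer *computes the filter $b$ with error $\delta$* if

$$E\Big(Y-\sum_k b_kx_k\Big)^2\le\delta^2$$

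for all $t$ and all inputs. The delay by $T$ steps has $b_T=1$ and all other coefficients 0.

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are absolute unless we say that a parameter is fixed.

**2.2 Tools.** Let $\Pi$ be a Poisson process with finite intensity measure $\mu$. We use two standard identities (Last & Penrose, 2017, chapters 4 and 19).

- *Mecke's formula.* For $f\ge0$, $E\sum_{\pi\in\Pi}f(\pi,\Pi)=\int Ef(\pi,\Pi\cup\{\pi\})\,\mu(d\pi)$. The analogous formula holds for ordered pairs of distinct points, with $\mu\otimes\mu$.
- *The perturbation formula.* If the intensity is varied in the direction of a finite signed measure $\mu'$, and $f$ is bounded, then $Ef(\Pi)$ has derivative $\int E[f(\Pi\cup\{\pi\})-f(\Pi)]\,\mu'(d\pi)$.

The following two lemmas are proved in the appendix.

**Lemma 1.** *For a fixed threshold, $\operatorname{Var}E[z_v\mid\text{input spikes}]\le\bar r\operatorname{Var}z_v$.*

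**Lemma 2.** *Let $\varepsilon$ be a shape.*

*(a) $\varepsilon$ is unimodal, $\varepsilon(s)/s$ is nonincreasing, and $(\ln\varepsilon)'\ge-1/\tau$.*

*(b) Suppose $s_p\le1/2$. Then $(\ln\varepsilon)'\le-1/(2\tau)$ on $[1,\infty)$. For $y,\lambda>0$, the set $\{s: y\le\varepsilon(s)\le(1+\lambda)y\}$ has length at most $(4\tau+1)\sqrt\lambda$. It has length at most 3 if $1+\lambda\le e^{1/\tau}$.*

*(c) Let $w=a\varepsilon$ with $a\ne0$, let $T>0$, and put*

$$\ell(w)=T\max\{|w'(\zeta)|:\zeta\in\mathbb C,\ |\zeta-T|\le T/2\}.$$

*There is an interval $I(w)\subset[0,T]$ of length $T/16$ with the following property. If $s$ is uniform on $I(w)$, then $w(s)$ has a density whose total variation on $\mathbb R$ is at most $672/\ell(w)$.*

**2.3 The Cost of the Gaussian Scheme.** In equation 3.4 of Maass and Natschläger (2000), small signals pass through a pool with transfer function

$$H(\zeta)=\frac{B(\zeta)}{D(\zeta)},\qquad B(\zeta)=K\sum_u r_u\bar a_u\sum_{k\ge0}\varepsilon_u(k)\zeta^k .$$

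Here $\bar a_u$ is the mean amplitude at synapse $u$, and $K$ is the slope of the activation function. The denominator collects refractory and recurrent terms. We assume only that $D$ is analytic in the unit disc and that $D(0)=1$.

Normalize the shapes by $\sum_k\varepsilon_u(k)^2=1$, and let $W=K\sum_ur_u|\bar a_u|$. At input level 1/2 the potential has variance $\sigma^2\ge\frac14\sum_ur_uE[a_u^2]$, by their equation 2.3. A gaussian distribution function with this variance has slope at most $1/(\sigma\sqrt{2\pi})$. If $K$ obeys this bound, the Cauchy–Schwarz inequality gives $W^2\le R$.

**Theorem 1.** *For each $\kappa\in[2,4)$ there is $c_\kappa>0$ with the following property. If $H$ is analytic and $|H(\zeta)-\Gamma\zeta^T|\le\Gamma/2$ in the unit disc, where $\Gamma>0$, then $W^2\ge c_\kappa\Gamma^2\kappa^{2T}$. If $K\le1/(\sigma\sqrt{2\pi})$, the same lower bound holds for $R$.*

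The proof is in the appendix. Without feedback, exponential growth of the weights is the phenomenon found by Ran-Milo et al. (2024). Theorem 1 shows that feedback cannot remove it. To obtain a polynomial cost we have to leave the gaussian regime.

## 3 Filtering Through Synaptic Amplitudes

A large PSP stays above threshold for a time that grows with the logarithm of its amplitude. This conversion of size into time is familiar from temporal coding (Hopfield, 1995). If releases are rare, the activity of a pool therefore reports the integral of the input over an interval whose length is set by the amplitude. Two pools with slightly different amplitudes differ by the input at a single lag. The work lies in controlling the interactions between releases.

**Theorem 2.** *Let $\varepsilon$ be any shape with $s_p\le1/2$ and decay time $\tau$. Let $T\ge1$, $0<\delta\le1/2$, and let $b=(b_0,\dots,b_T)$ satisfy $\sum_k|b_k|\le1$. There are*

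$$n=O\Big(\log\frac1\delta\Big),\qquad L=O\Big(T+(\tau+1)\log\frac{\tau+2}{\delta}\Big),\qquad L\ge\max(n,T),$$

*and a layer of $N=O(L^2n^2/\delta^2)$ neurons that computes $b$ with error $\delta$.*

*The layer consists of $2n$ homogeneous pools. All thresholds equal 1, and all synapses are excitatory with shape $\varepsilon$. There are $O(L^2n^2/\delta^2)$ input neurons, each with $f_u=1$. Moreover $\bar r\le1/2$ and $R\le n/(2L)$, and any two amplitudes differ by a factor of at most $e^{(T+1)/\tau}$.*

For a fixed shape and $T\ge\log(1/\delta)$, this gives $N=O(T^2\delta^{-2}\log^2(1/\delta))$. A slow shape with $\tau=T$ confines the amplitudes to a range of $e^2$, at the price of a further factor $O(\log^2(T/\delta))$ in $N$. The proof occupies the rest of this section. We may assume $b\ne0$.

**3.1 Amplitudes as Timers.** Put $a_{-1}=1/\varepsilon(s_p)$ and $a_j=1/\varepsilon(j+1)$ for $0\le j\le T$. By lemma 2a, $1\le a_j/a_{j-1}\le e^{1/\tau}$.

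For $j\ge0$, the set on which $a_j\varepsilon\ge1$ is an interval $[t_j,j+1]$, where $1/2\ge t_0\ge t_1\ge\dots\ge0$. For $j=-1$ it is a single point. Let $X_j$ be the integral of $x_s$ over this set. Then

$$X_0-X_{-1}=(1-t_0)x_0,\qquad X_j-X_{j-1}=x_j+(t_{j-1}-t_j)x_0\quad(j\ge1).$$

Define $d_j=b_j$ for $j\ge1$, and $d_0=\big(b_0-\sum_{j\ge1}b_j(t_{j-1}-t_j)\big)/(1-t_0)$. Then

$$\sum_kb_kx_k=\sum_{j=0}^Td_j(X_j-X_{j-1}),\qquad\|d\|_1\le2.\tag{3.1}$$

We use two amplitude distributions, labeled $+$ and $-$. In both, an index $j$ is drawn with probability $|d_j|/\|d\|_1$. If $d_j>0$, the amplitude is $a_j$ in the distribution $+$ and $a_{j-1}$ in the distribution $-$. If $d_j<0$, the two are exchanged.

Let $p_\pm(\rho)$ be the firing probability of a neuron that receives releases at total rate $\rho x_s$, with amplitudes from the distribution $\pm$.

**3.2 Canceling the Interactions Between Releases.** For the moment, discard all releases older than $L$, where $L\ge T+1$. Let $P(\rho)$ be the resulting value of $p_+(\rho)-p_-(\rho)$. Put $\Lambda=\int_0^Lx_s\,ds\le L$. We may assume $\Lambda>0$, since otherwise $P=0$.

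The number of remaining releases is Poisson with mean $\rho\Lambda$. Given this number $m$, their ages are independent with density $x_s/\Lambda$. Let $q_m$ be the difference between the two firing probabilities given $m$. Then

$$P(\rho)=\sum_{m\ge0}e^{-\rho\Lambda}\frac{(\rho\Lambda)^m}{m!}\,q_m .$$

We have $P(0)=0$ and $P'(0)=\Lambda q_1$. By equation 3.1,

$$\|d\|_1P'(0)=\sum_kb_kx_k.\tag{3.2}$$

To bound $q_m$, give the two neurons the same ages and indices, and change the amplitudes one at a time. Let $y$ be 1 minus the sum of the other contributions. A change affects the output only if the age $s$ of that release satisfies $a_{j-1}\varepsilon(s)<y\le a_j\varepsilon(s)$. By lemma 2b, these ages form a set of length at most 3. Hence $|q_m|\le3m/\Lambda$.

The derivative $P^{(k)}(\rho)$ is $\Lambda^k$ times the Poisson average of the $k$th forward difference of $(q_m)$. Therefore

$$|P(\rho)|\le3\rho,\qquad|P^{(k)}(\rho)|\le6(2L)^{k-1}(\rho L+k)\quad(k\ge1).\tag{3.3}$$

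We recover $P'(0)$ from $n$ positive release rates by polynomial extrapolation. Expansions in the rate of a Poisson input are classical in queueing theory (Reiman & Simon, 1989). Put

$$\rho^*=\frac n{2L},\qquad\rho_i=\rho^*\sin^2\frac{i\pi}{2n}\quad(1\le i\le n).$$

Section A.3 gives weights $\lambda_i$, depending only on $n$ and $\rho^*$, such that

$$\sum_i|\lambda_i|\le\frac{2n^2}{\rho^*}=4Ln,\qquad\Big|P'(0)-\sum_i\lambda_iP(\rho_i)\Big|\le\frac{4n(\rho^*/4)^n}{(n+1)!}\max_{[0,\rho^*]}|P^{(n+1)}|.\tag{3.4}$$

By equation 3.3, the maximum is at most $9(n+1)(2L)^n$. The error is therefore at most $36n(n/4)^n/n!\le36n(e/4)^n$. We choose $n=O(\log(1/\delta))$ so that

$$72n(e/4)^n\le\delta/4.\tag{3.5}$$

**3.3 The Effect of Old Releases.** Put

$$\eta=\frac{\delta^2}{3072\,n^5(6\tau+1)^2},\qquad L=T+1+n+3\tau\ln(1/\eta).$$

This $L$ has the size stated in the theorem. Fix $\rho\le\rho^*$, and write the potential as $h'+h''$, where $h''$ comes from releases older than $L$. Discarding $h''$ changes the output only if $h''>\eta$ or $1-\eta\le h'<1$.

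By lemma 2b, $a_T\varepsilon(s)\le e^{-(s-T-1)/(2\tau)}$ for $s\ge T+1$. Hence $Eh''\le2\tau\rho\,\eta^{3/2}$. By Markov's inequality, the first event has probability at most $2\tau\rho\sqrt\eta$.

In the second event, if $h'$ consists of $m$ releases, one of them contributes at least $1/(2m)$. We apply Mecke's formula to this release. Given $m'$ other releases, its contribution must be at least $1/(2(m'+1))$ and must lie in a given interval of length $\eta$. By lemma 2b, this confines its age to a set of length at most $(4\tau+1)\sqrt{2\eta(m'+1)}$. Since $Em'\le\rho L\le n/2$, the second event has probability at most $\rho(4\tau+1)\sqrt{3n\eta}$.

Old releases therefore change the output with probability at most

$$\omega:=\rho^*(6\tau+1)\sqrt{3n\eta}=\frac{\delta}{64Ln}.\tag{3.6}$$

**3.4 The Layer and Its Sampling Noise.** Let $Q=32Ln/\delta^2$ and $M=\lceil128Ln^3/\delta^2\rceil$. For each $i$, take two pools of $N_i=\lceil Q|\lambda_i|\rceil$ neurons, one for each amplitude distribution. Connect them to all $M$ input neurons with release probability $\rho_i/M$. If $y_i^\pm$ are the fractions of firing neurons in these pools, the output is

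$$Y=\|d\|_1\sum_{i=1}^n\lambda_i(y_i^+-y_i^-).$$

The readout weights satisfy $\sum_v|c_v|\le16Ln$. By equations 3.2 and 3.4 through 3.6, the bias of $Y$ is at most $\delta/4+16Ln\,\omega=\delta/2$.

Given the input spikes, the neurons are independent. The conditional variance of $Y$ is thus at most

$$\tfrac14\sum_vc_v^2\le2\sum_i\lambda_i^2/N_i\le8Ln/Q=\delta^2/4 .$$

By lemma 1 and the triangle inequality in $L^2$, the conditional mean of $Y$ has variance at most

$$(16Ln)^2\,\frac{\rho^*}{4M}=\frac{32Ln^3}{M}\le\frac{\delta^2}4 .$$

The mean squared error is therefore at most $\delta^2$. Finally, $N\le8LnQ+2n=256L^2n^2/\delta^2+2n$, and $R\le\rho^*\le1/2$. This proves theorem 2. ∎

## 4 A Lower Bound for Arbitrary Layers

The construction uses one shape and about one release per $T$ steps. One might hope to do better with many time constants, denser input, inhibition, background noise, or neurons that fire very rarely. We now show that these do not change the exponent, unless the number of releases is exponential in $T$.

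**4.1 An Alternating Test Signal.** Let $T\ge8$ and $J=\lfloor T/8\rfloor$. Define

$$\psi_{T+j}=(-1)^j\binom{2J}{J+j}\Big/\binom{2J}{J}\quad(|j|\le J),$$

and $\psi_k=0$ for all other $k$. Up to normalization this is a difference operator of order $2J$. Such operators also underlie the bound of Ran-Milo et al. (2024) for linear systems.

We have $\psi_T=1$, $|\psi_k|\le1$, and $\sum_k\psi_k=0$. As a function of the real age, $\psi_s=\psi_{\lfloor s\rfloor}$ is supported in $[3T/4,5T/4]$. The partial sums of the $\psi_k$ have the form $\pm\binom{2J-1}{i}/\binom{2J}{J}$, so they have absolute value at most 1/2. Hence

$$\Big|\int_I\psi_s\,ds\Big|\le1\quad\text{for every interval }I.\tag{4.1}$$

**Theorem 3.** *Let $T\ge8$, $t\ge2T$, and $0<A\le1/4$. Suppose that at time $t$ a layer computes the filter $b$ with error $\delta$ for all inputs with $|x_k-1/2|\le A$, $0\le k\le t$. Put $\beta=|\sum_k\psi_kb_k|$, and assume $0<\delta\le A\beta/2$. Then*

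$$N\ge c\,(1-\bar r)\,\frac{\beta^2}{\delta^2}\Big(\frac1T+R\,2^{-T/12}\Big)^{-2}.$$

*In particular, if $\delta\le1/8$ and $R\le2^{T/12}/T$, then the delay by $T$ steps requires $N\ge c(1-\bar r)T^2/\delta^2$.*

The theorem applies to arbitrarily small signals, the regime considered by Maass and Natschläger (2000). It follows from a bound for a single neuron.

**Proposition 1.** *Let $t\ge2T$ and $x_k\in[1/4,3/4]$ for $0\le k\le t$. Let $p$ be the firing probability of a neuron with a fixed threshold, and let $\dot p=\sum_k\psi_k\,\partial p/\partial x_k$. Then*

$$|\dot p|\le C\sqrt{p(1-p)}\,\Big(\frac1T+R\,2^{-T/12}\Big).$$

To prove this, we describe a release by its age $s$ and its waveform $w=a\varepsilon$. The releases form a Poisson process with intensity $x_s\,ds\,\nu(dw)$, where $\nu$ has mass at most $R$. We discard waveforms with $a=0$.

The output is $F(h)$, where $F$ is nondecreasing with values in $\{0,1\}$. We use nothing else about $F$. Replacing $F$ by $1-F(-\,\cdot\,)$ and each $w$ by $-w$ if necessary, we may therefore assume $p\le1/2$.

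Put $G(y)=EF(h+y)$, so that $G(0)=p$. The perturbation formula gives

$$\dot p=\int\Psi(w)\,\nu(dw),\qquad\Psi(w)=\int\psi_s\,[G(w(s))-G(0)]\,ds.\tag{4.2}$$

The bracket has constant sign, and its absolute value is a nondecreasing function of $\varepsilon(s)$. Its superlevel sets are thus intervals. Integrating equation 4.1 over the levels yields

$$|\Psi(w)|\le\max_{3T/4\le s\le5T/4}|G(w(s))-G(0)|\le1.\tag{4.3}$$

We will twice rank the waveforms by a measure of size $S$. Let $u(w)=\nu\{w':S(w')\ge S(w)\}$. Then $\nu\{u\le y\}\le y$ for all $y\ge0$. Consequently, for every nonincreasing $\phi\ge0$,

$$\int\phi(u(w))\,\nu(dw)\le\int_0^\infty\phi(y)\,dy.\tag{4.4}$$

**4.2 Larger PSPs Smooth the Response to Smaller Ones.** First rank the waveforms by the size $\ell$ from lemma 2c, and call the rank $u_1(w)$. We claim that

$$|\Psi(w)|\le C\big(e^{-Tu_1(w)/128}+4^{-J}\big).\tag{4.5}$$

Fix $w$ and write $\ell=\ell(w)$. Since $x_s\ge1/4$, we can split off an independent Poisson process of *special* releases. It has intensity $\frac14\,ds\,\nu(dw')$ on the set where $\ell(w')\ge\ell$ and $s\in I(w')$. The number $m$ of special releases is Poisson with mean $Tu_1(w)/64$.

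Condition on $m$, on the special waveforms, and on all other releases. Let $G_*$ and $\Psi_*$ be the conditional versions of $G$ and $\Psi$, so that $\Psi=E\Psi_*$. As in equation 4.3, $|\Psi_*|\le1$.

Conditionally, $h$ is a constant plus $m$ independent variables. By lemma 2c, each has a density with total variation, and hence supremum, at most $672/\ell$. In the convolution of these densities we can put one derivative on each factor. It follows that $G_*$ is $m-1$ times continuously differentiable, with

$$\sup|G_*^{(j)}|\le(672/\ell)^j\qquad(0\le j\le m-1).$$

Suppose $m\ge2$. Put $k=\min(m-1,2J)$ and $g=G_*\circ w$. Fix $s\in[3T/4,5T/4]$, and let $\mathcal P$ be the Taylor polynomial of $G_*$ of degree $k$ at $w(s)$. By the chain rule, $g^{(k)}(s)=(\mathcal P\circ w)^{(k)}(s)$.

For complex $\zeta$ with $|\zeta-s|\le T/4$, the definition of $\ell$ gives $|w(\zeta)-w(s)|\le\ell/4$. Hence $|\mathcal P(w(\zeta))|\le e^{168}$. Cauchy's estimate now gives

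$$|g^{(k)}(s)|\le e^{168}\,k!\,(4/T)^k .$$

Up to sign, $\Psi_*$ is an average of differences of $g$ of order $2J$, divided by $\binom{2J}{J}\ge4^J/(2J+1)$. Each such difference is at most $2^{2J-k}\max|g^{(k)}|$ in absolute value. Using $k!\le k^{k-1}$ and $k\le T/4$, we get

$$|\Psi_*|\le e^{168}(2J+1)\,k!\,(2/T)^k\le e^{168}\,\frac{2(2J+1)}T\Big(\frac{2k}T\Big)^{k-1}\le C\,2^{-k}.$$

Thus $|\Psi_*|\le C(2^{-m}+4^{-J})$ for every $m\ge0$. Since $E2^{-m}=e^{-Tu_1(w)/128}$, equation 4.5 follows.

**4.3 Neurons That Rarely Fire.** Equations 4.4 and 4.5 already give $|\dot p|\le C(1/T+R4^{-J})$. This is not yet enough, because a neuron that rarely fires has a small variance. To gain the factor $\sqrt p$, we use the following observation. If one PSP can bring the neuron to threshold at age $T$, then two such PSPs can do so over a whole range of ages.

For an inhibitory waveform, equation 4.3 gives $|\Psi(w)|\le p$ directly. For an excitatory waveform, let $w^*$ be its maximum on $[3T/4,5T/4]$. Rank the excitatory waveforms by $w^*$, and call the rank $u_2(w)$. Put $\lambda=\min(1,Tu_2(w)/32)$. We claim that

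$$|\Psi(w)|\le G(w^*)\le C\,p^{3/4}\lambda^{-3/2}.\tag{4.6}$$

The first inequality follows from equation 4.3. For the second, consider releases with age in $[5T/8,3T/4]$ and with an excitatory waveform $w'$ that satisfies $(w')^*\ge w^*$. Since $\varepsilon(s)/s$ is nonincreasing, each of them contributes at least $w^*/2$ to the potential.

These releases have total intensity at least $Tu_2(w)/32$. Split off from them an independent Poisson process of total intensity $\lambda$, and let $m$ be its number of points. Mecke's formula for pairs, followed by Hölder's inequality, gives

$$\lambda^2G(w^*)\le E[m(m-1)F(h)]\le p^{3/4}\big(E[m^4(m-1)^4]\big)^{1/4}\le C\,p^{3/4}\lambda^{1/2}.$$

The last step uses $\lambda\le1$. This proves equation 4.6.

**4.4 Completion of the Proofs.** We split the integral in equation 4.2 into two parts.

The first part consists of the excitatory waveforms with $u_2<32/T$. By equations 4.3, 4.4, and 4.6, it contributes at most

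$$\frac{32}T\int_0^\infty\min\big(1,Cp^{3/4}\lambda^{-3/2}\big)\,d\lambda\le\frac{C\sqrt p}T .$$

All other waveforms satisfy both $|\Psi|\le Cp^{3/4}$ and equation 4.5. The geometric mean of these two bounds, with weights 2/3 and 1/3, gives

$$|\Psi(w)|\le C\sqrt p\,\big(e^{-Tu_1(w)/384}+4^{-J/3}\big).$$

By equation 4.4, the second part contributes at most $C\sqrt p\,(1/T+R2^{-T/12})$. Since $p\le1/2$, proposition 1 follows. ∎

To prove theorem 3, apply the inputs $x_k=1/2+\xi\psi_k$ with $|\xi|\le A$. Between $\xi=-A$ and $\xi=A$, the target changes by $2A\beta$. So $EY$ changes by at least $2A\beta-2\delta\ge A\beta$. Hence there is a $\xi$ at which $|dEY/d\xi|\ge\beta/2$. We fix this input.

Let $p_v$ be the firing probability of $v$ given the thresholds. Proposition 1 and the Cauchy–Schwarz inequality give

$$\frac\beta2\le\sum_v|c_v|\,E|\dot p_v|\le C\Big(\frac1T+R2^{-T/12}\Big)\sqrt N\,\Big(\sum_vc_v^2\,E[p_v(1-p_v)]\Big)^{1/2}.$$

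Given the thresholds and the input spikes, the $z_v$ are independent. By lemma 1,

$$\delta^2\ge\operatorname{Var}Y\ge\sum_vc_v^2\,E\operatorname{Var}(z_v\mid\text{thresholds, spikes})\ge(1-\bar r)\sum_vc_v^2\,E[p_v(1-p_v)].$$

The last two displays together prove theorem 3. ∎

**Corollary.** *Fix $\delta\le1/8$ and a shape with $s_p\le1/2$. Among layers with $\bar r\le1/2$ and $R\le1$, the least number of neurons that computes the delay by $T$ steps with error $\delta$ is $\Theta(T^2)$. This holds both if only the fixed shape is available and if all shapes are available.*

**4.5 The Role of Unreliability.** The factor $1-\bar r$ in theorem 3 has the right order down to $1-\bar r=1/T$, if the input neurons are allowed to fire slowly.

**Proposition 2.** *Let $\varepsilon(s)=e^{-s/\tau}$ and $0<r\le1$, and let $n$ and $L$ be as in theorem 2. If the rates $f_u$ may be chosen freely, the delay by $T$ steps can be computed with error $\delta$ by*

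$$N=O\big(n^3\,((1-r)L^2+L)/\delta^2\big)$$

*neurons, with $R\le n/(2L)$ and with release probability $r$ at every synapse that is present.*

*Proof.* Here all $t_j=0$, so the distributions $+$ and $-$ of section 3.1 are the constant amplitudes $a_T$ and $a_{T-1}$. Pair the neurons of the two $i$th pools. Give each pair a single input neuron of its own, with $f_u=\rho_i/r$. The firing probabilities are unchanged, so the bias is still at most $\delta/2$. Different pairs are independent.

The two neurons of a pair receive different sets of releases of age below $L$ with probability at most $2(1-r)\rho_iL$. If the minus neuron's releases of age below $L$ are given amplitude $a_T$ instead of $a_{T-1}$, the output they produce changes with probability $P(\rho_i)\le3\rho_i$, by equation 3.3. Adding the effect of old releases, the two outputs differ with probability at most

$$2(1-r)\rho_iL+3\rho_i+2\omega\le2n(1-r+1/L).$$

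With $N_i=\lceil Q|\lambda_i|\rceil$, this gives $\operatorname{Var}Y\le8Ln^2(1-r+1/L)/Q$. Take $Q=16Ln^2(1-r+1/L)/\delta^2$. Then the variance is at most $\delta^2/2$, and $N\le8LnQ+2n$. ∎

With reliable synapses, two neurons can receive the same sparse spike train, and their noise cancels in the difference of their outputs. Independent failures prevent this cancellation. At fixed accuracy, the price is a factor of order at least $T$.

## 5 Discussion

Maass and Natschläger (2000) obtained universal linear filtering from a diversity of time constants. We have shown that this route needs exponentially many releases at any gain that is at least inverse polynomial in $T$, even with feedback. The variability of synaptic amplitudes, which their model already contains, does the same job with one PSP shape and quadratically many neurons.

Under the assumptions of theorem 3, no single layer does better in $T$. The reason is proposition 1: relative to its own noise, a neuron has sensitivity $O(1/T)$ to fine temporal structure at lag $T$.

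The results have several limits. The upper and lower bounds differ by a factor $\log^2(1/\delta)$, and we do not know which is correct. The constant in the lower bound is extremely small, so the theorem describes scaling and gives no useful numerical bound at physiological values of $T$. With a fast PSP, the construction needs an exponentially wide range of amplitudes. A narrow range requires a decay time comparable to $T$, and in either case a neuron may stay above threshold for up to about $T$ steps.

The lower bound is proved for Poisson input and an instantaneous linear readout. It does not cover refractory effects, axonal delays, recurrent connections, or additional layers. Whether refractory effects alone can lower the exponent 2 is a natural next question.

## Appendix

**A.1 Proof of Lemma 1.** The case $\bar r=1$ is trivial. Otherwise it suffices to prove the bound with any rational number $j/n\in[\bar r,1)$ in place of $\bar r$.

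Generate the releases onto $v$ in two stages. First keep each input spike with probability $j/n$, which gives a Poisson process $Z$. Then apply the remaining failures and draw the amplitudes. Put $g(Z)=E[z_v\mid Z]$, so that $\operatorname{Var}g(Z)\le\operatorname{Var}z_v$.

Let $Z'$ be a second thinning of the same spikes, conditionally independent of $Z$. Then $Z=Z_1+Z_2$ and $Z'=Z_1+Z_2'$, where the three summands are independent Poisson processes and $Z_1$ carries the fraction $j/n$ of the intensity of $Z$. Hence

$$\operatorname{Var}E[z_v\mid\text{spikes}]=\operatorname{Cov}(g(Z),g(Z'))=\operatorname{Var}E[g(Z)\mid Z_1].$$

Write $Z$ as a sum of $n$ independent, identically distributed processes, the first $j$ of which make up $Z_1$. Then $g(Z)$ is a symmetric function of these $n$ variables. In its Hoeffding decomposition, conditioning on $Z_1$ keeps the fraction $\binom ji/\binom ni\le j/n$ of the variance of order $i\ge1$. This proves the lemma. The last step is the argument for the maximal correlation of partial sums (Dembo, Kagan, & Shepp, 2001). ∎

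**A.2 Proof of Lemma 2.** We have $(\ln\varepsilon)'=-\alpha+\chi(s)$, where $\chi(s)$ is $\gamma/(e^{\gamma s}-1)$, $1/s$, or 0 for the three forms. In each case $\chi\ge0$, and $s\chi(s)$ is nonincreasing and at most 1. This gives part (a).

For the first two forms $\chi(s_p)=\alpha$, and for the third $s_p=0$. The monotonicity of $s\chi(s)$ therefore gives

$$|(\ln\varepsilon)'(s)|\ge\alpha|s-s_p|/s .$$

If $s_p\le1/2$, the right-hand side is at least $\alpha/2$ on $[1,\infty)$ and at least $\alpha|s-s_p|$ on $(0,1]$. So the set on which $\ln\varepsilon$ lies in a given interval of length $l$ has length at most

$$2\tau l+\min\big(1,2\sqrt{2\tau l}\big).$$

For $l\le1/\tau$ this is at most 3. For $l=\ln(1+\lambda)\le\min(\lambda,\sqrt\lambda)$ it is at most $(4\tau+1)\sqrt\lambda$. This gives part (b).

For part (c), write $w'(\zeta)=e^{-\alpha\zeta}q(\zeta)$. Then $q'(\zeta)$ is a real constant times $e^{-\gamma\zeta}$, where we put $\gamma=0$ for the second and third forms. Take any $s_1\in[0,T/8]$ and $s_2\in[T/4,3T/8]$. For $\operatorname{Re}\zeta\ge s_2$,

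$$|q'(\zeta)|\le|q'(s_2)|\le\frac{|q(s_1)|+|q(s_2)|}{T/8}.$$

If $|\zeta-T|\le T/2$, then $\operatorname{Re}\zeta\ge s_2$ and $|\zeta-s_2|\le5T/4$. Hence $|q(\zeta)|\le10|q(s_1)|+11|q(s_2)|$, and so

$$\ell(w)/T\le10|w'(s_1)|+11|w'(s_2)| .$$

It follows that $|w'|\ge\ell(w)/(21T)$ on the whole of $[0,T/8]$ or on the whole of $[T/4,3T/8]$. Since $w''$ has at most one real zero, $w'$ is monotone on one half of that interval. Let $I(w)$ be this half.

For $s$ uniform on $I(w)$, the density of $w(s)$ is monotone on its support and at most $16\cdot21/\ell(w)$. Its total variation is at most twice this bound. ∎

**A.3 The Extrapolation Weights.** Let $\rho_0=0$, and let $\lambda_i$ be the derivative at 0 of the $i$th Lagrange polynomial for the nodes $\rho_0,\dots,\rho_n$. The product formula for these polynomials shows that $\lambda_i$ has sign $(-1)^{i-1}$.

The Chebyshev polynomial $T_n(1-2\rho/\rho^*)$ has the value $(-1)^i$ at $\rho_i$ and the derivative $-2n^2/\rho^*$ at 0. Hence $\sum_{i=0}^n|\lambda_i|=2n^2/\rho^*$.

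The error of the differentiated interpolation formula at the node 0 is at most $\max|P^{(n+1)}|\prod_{i\ge1}\rho_i/(n+1)!$. Also,

$$\prod_{i=1}^n\rho_i=(\rho^*)^n\prod_{i=1}^n\sin^2\frac{i\pi}{2n}=4n(\rho^*/4)^n .$$

Since $P(0)=0$, the term $i=0$ can be omitted. This proves equation 3.4. ∎

**A.4 Proof of Theorem 1.** In this section the constants may depend on $\kappa$. The idea is that $H$ has $T$ zeros in the disc, feedback cannot create zeros, and $B$ extends to a much larger domain.

Let $\Omega$ be the sector $|\arg(1-\zeta)|<\kappa\pi/4$. It contains the unit disc. The function

$$\varphi(\zeta)=\frac{1-(1-\zeta)^{2/\kappa}}{1+(1-\zeta)^{2/\kappa}}$$

maps $\Omega$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)=1/\kappa$.

The generating function of a shape is either $\varepsilon(0)/(1-\lambda\zeta)$ or $\varepsilon(1)\zeta/((1-\lambda\zeta)(1-\mu\zeta))$, with $0<\lambda,\mu<1$. The normalization gives $\varepsilon(0),\varepsilon(1)\le1$. In $\Omega$ we have

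$$|1-\lambda\zeta|=|(1-\lambda)+\lambda(1-\zeta)|\ge c\min(1,|1-\zeta|),\qquad|2-\zeta|\ge c(1+|1-\zeta|).$$

Therefore $\tilde B(\zeta)=B(\zeta)(1-\zeta)^2/(2-\zeta)^3$ is analytic in $\Omega$ and bounded there by $CW$.

Let $\mathcal C$ be the circle on which $|\zeta|^T=3/4$. On it, $|H/(\Gamma\zeta^T)-1|\le2/3$. By Rouché's theorem, $H$ has exactly $T$ zeros $\zeta_1,\dots,\zeta_T$ inside $\mathcal C$, counted with multiplicity. They are also zeros of $B=DH$.

Put $H_1=H/\prod_j(\zeta-\zeta_j)$. Since $|H|\ge\Gamma/4$ on $\mathcal C$, Jensen's formula gives $|H_1(0)|\ge\Gamma/4$. Divide $\tilde B$ by the product of the Blaschke factors

$$\frac{\varphi(\zeta)-\varphi(\zeta_j)}{1-\overline{\varphi(\zeta_j)}\,\varphi(\zeta)} .$$

The quotient is still bounded by $CW$. Evaluating it at 0, and using $D(0)=1$, we obtain

$$\frac\Gamma{32}\prod_{j=1}^T\Big|\frac{\zeta_j}{\varphi(\zeta_j)}\Big|\le CW,\tag{A.1}$$

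where a factor with $\zeta_j=0$ is read as $\kappa$.

The function $\Phi(\zeta)=\log(\zeta/\varphi(\zeta))$ is analytic in the unit disc, and $\Phi(0)=\ln\kappa$. Its derivative is $O(1+|1-\zeta|^{2/\kappa-1})$, so the integral of $|\Phi'|$ over $\mathcal C$ is bounded independently of $T$. The argument principle and an integration by parts give

$$\sum_j\Phi(\zeta_j)-T\Phi(0)=-\frac1{2\pi i}\oint_{\mathcal C}\Phi'(\zeta)\,\log\frac{H(\zeta)}{\Gamma\zeta^T}\,d\zeta=O(1).$$

The product in equation A.1 is thus at least $c\kappa^T$, and $W\ge c\Gamma\kappa^T$. ∎

## References

Dembo, A., Kagan, A., & Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli, 7*, 343–350.

François, A., Orvieto, A., & Bach, F. (2025). *An uncertainty principle for linear recurrent neural networks.* arXiv:2502.09287.

Ganguli, S., Huh, D., & Sompolinsky, H. (2008). Memory traces in dynamical systems. *Proceedings of the National Academy of Sciences, 105*, 18970–18975.

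Hopfield, J. J. (1995). Pattern recognition computation using action potential timing for stimulus representation. *Nature, 376*, 33–36.

Last, G., & Penrose, M. (2017). *Lectures on the Poisson process.* Cambridge: Cambridge University Press.

Maass, W., & Natschläger, T. (2000). A model for fast analog computation based on unreliable synapses. *Neural Computation, 12*, 1679–1704.

Ran-Milo, Y., Lumbroso, E., Cohen-Karlik, E., Giryes, R., Globerson, A., & Cohen, N. (2024). Provable benefits of complex parameterizations for structured state space models. In *Advances in neural information processing systems, 37*. arXiv:2410.14067.

Reiman, M. I., & Simon, B. (1989). Open queueing systems in light traffic. *Mathematics of Operations Research, 14*, 26–59.

Richardson, M. J. E. (2018). Spike shape and synaptic-amplitude distribution interact to set the high-frequency firing-rate response of neuronal populations. *Physical Review E, 98*, 042405.

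Richardson, M. J. E., & Swarbrick, R. (2010). Firing-rate response of a neuron receiving excitatory and inhibitory synaptic shot noise. *Physical Review Letters, 105*, 178102.

Toyoizumi, T. (2012). Nearly extensive sequential memory lifetime achieved by coupled nonlinear neurons. *Neural Computation, 24*, 2678–2699.
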